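# A counting proof of the guarantee on the probability of error of majority-voting classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carè, Campi, Ramponi, Garatti and Cobbenhagen proved that individual guarantees on a possibly infinite pool of classifiers carry over to their weighted majority vote. The weights may depend on the training set, as long as a fixed measure dominates them. This paper proves their theorem in full generality by using one elementary counting inequality twice. The first count shows that few guarantees fail, and the second charges the errors of the majority to the classifiers whose guarantees hold. The Gibbs classifier, positive parts and Jensen's inequality are not needed. The conclusion is also stronger: the additive slack in the error bound becomes multiplicative, at the same confidence.

*Keywords:* Classification, Majority voting, PAC learning, Union bound.

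## 1. INTRODUCTION

A classifier $\widehat y$ predicts a label $y\in\{0,1\}$ from a feature vector $x$. Many learning algorithms return, along with $\widehat y$, a threshold $\widehat\epsilon$ that bounds its probability of error $\mathrm{PE}(\widehat y)$ with confidence $1-\beta$. In a large pool of such classifiers some thresholds are likely to be wrong, and data-dependent voting weights may favour exactly those classifiers.

The main result of Carè et al. [2020], their Theorem 4, shows that the vote can be certified nonetheless. If the weights $\mathbb P_C$ never exceed $\bar\kappa$ times a fixed distribution, then for every $\varrho>0$ the majority classifier $\widehat y_*$ satisfies

$$\mathbb P_\Delta^N\left\{\mathrm{PE}(\widehat y_*)\le\frac1A\big(\mathbb E_C[\widehat\epsilon_c]+\varrho\big)\right\}\ge1-\frac{\bar\kappa}{\varrho}\,\beta. \tag{1}$$

Here $A$ is the worst-case weight of the winning side and $\mathbb E_C[\widehat\epsilon_c]$ is the weighted mean of the thresholds.

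The original proof goes through an auxiliary randomized predictor, the Gibbs classifier. Its error is computed by Fubini's theorem and compared with $\mathrm{PE}(\widehat y_*)$ in a separate theorem. The positive part of its excess over $\mathbb E_C[\widehat\epsilon_c]$ is then controlled by Markov's inequality, Jensen's inequality, a change of measure, Fubini's theorem again, and a comparison with an indicator function.

### 1.1 Contribution and structure of the paper

The proof given here never estimates the error of a classifier whose guarantee has failed. If such classifiers weigh at most $\varrho$, then each mistake of the majority is shared by classifiers with valid guarantees that weigh at least $A-\varrho$. It is enough to count the mistakes of the latter.

Section 2 fixes the notation and proves the counting inequality. Section 3 uses it to prove (1) in a stronger form, and shows that the confidence is optimal. Section 4 concludes.

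### 1.2 Existing literature and related research

The framework and statement (1) are due to Carè et al. [2020], whose proof is the only one I know of in the literature. Related bounds, conditioned on the size of the majority, are the subject of Cobbenhagen et al. [2021].

Each ingredient below has a precedent. The counting inequality is Markov's inequality for a weighted number of events. It underlies the classical factor-two bound for majority votes, see Langford and Shawe-Taylor [2002] and Germain et al. [2015, Proposition 10], and the merging of confidence sets in Gasparin and Ramdas [2024, Theorems 2.1 and 2.4]. Bounding the mass of the hypotheses whose guarantees fail goes back at least to the quantifier reversal argument of McAllester [1999]. The first count in Section 3 is essentially Proposition 2 of Blanchard and Fleuret [2006], together with the Markov step in their Section 2.2. Setting aside some voters and counting the errors of the rest is a device used by Hanneke [2016], see also Larsen [2023].

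The contribution here is to combine these ideas so that the Gibbs classifier drops out. I am not aware of an earlier statement of the resulting bound (4). None of the cited results is assumed in the proofs.

## 2. PRELIMINARY DEFINITIONS AND RESULTS

Data points $\delta=(x,y)\in\Delta=X\times\{0,1\}$ have an unknown law $\mathbb P_\Delta$, and the training set $\mathbb T$ has law $\mathbb P_\Delta^N$. For each $c$ in a measurable space $C$, an algorithm turns $\mathbb T$ into a classifier $\widehat y_c:X\to\{0,1,\textit{unknown}\}$. This classifier *errs* at $(x,y)$ if $\widehat y_c(x)=1-y$, so abstaining is not an error. We write

$$\mathrm{PE}(\widehat y_c)=\mathbb P_\Delta\{\delta:\widehat y_c\text{ errs at }\delta\}.$$

The voting weights form a probability measure $\mathbb P_C$ on $C$, which may depend on $\mathbb T$. Its expectation is denoted by $\mathbb E_C$.

*Definition 1.* (Majority classifier). Let $S_j(x)=\{c:\widehat y_c(x)=j\}$ for $j=0,1$. Put $\widehat y_*(x)=0$ if $\mathbb P_C(S_0(x))\ge\mathbb P_C(S_1(x))$, and $\widehat y_*(x)=1$ otherwise. The winning side and the agreement index are

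$$S_*(x)=\{c:\widehat y_c(x)=\widehat y_*(x)\},\qquad A=\inf_{x\in X}\mathbb P_C(S_*(x)).\qquad\star$$

The following lemma is the only tool required.

*Lemma 1.* (Union bound with multiplicity). Let $\mu$ be a finite measure on $C$ and let $t\in\mathbb R$. Let $H$ and $H_c$, $c\in C$, be events in a probability space $(\Omega,P)$, with $\{(\omega,c):\omega\in H_c\}$ measurable. If $\mu\{c:\omega\in H_c\}\ge t$ for every $\omega\in H$, then

$$t\,P(H)\le\int_C P(H_c)\,\mathrm d\mu(c).$$

**Proof.** For every $\omega$ we have $t\,\mathbb 1\{\omega\in H\}\le\int_C\mathbb 1\{\omega\in H_c\}\,\mathrm d\mu(c)$. Integrate over $\omega$ and exchange the integrals by Tonelli's theorem. $\square$

For finite $C$, the counting measure and $t=1$, this is the ordinary union bound.

## 3. A POOL IN WHICH FEW GUARANTEES FAIL

The two hypotheses are those of Carè et al. [2020].

*Condition 1.* Each $c\in C$ has a threshold $\widehat\epsilon_c=\epsilon_c(\mathbb T)\in[0,1]$ such that

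$$\mathbb P_\Delta^N\{\mathrm{PE}(\widehat y_c)>\widehat\epsilon_c\}\le\beta. \tag{2}$$

*Condition 2.* There are a constant $\bar\kappa>0$ and a probability measure $\bar{\mathbb P}_C$, neither depending on $\mathbb T$, such that

$$\mathbb P_C(E)\le\bar\kappa\,\bar{\mathbb P}_C(E)\quad\text{for all }\mathbb T\text{ and all measurable }E\subseteq C. \tag{3}$$

As usual, $\widehat y_c(x)$ and $\widehat\epsilon_c$ are taken to be jointly measurable in $(\mathbb T,c,x)$. When $A=0$, the error bound in (1) is read as $+\infty$.

*Theorem 1.* Assume Conditions 1 and 2, and let $\varrho>0$. Outside an event of $\mathbb P_\Delta^N$-probability at most $\bar\kappa\beta/\varrho$,

$$(A-\varrho)\,\mathrm{PE}(\widehat y_*)\le\mathbb E_C[\widehat\epsilon_c]. \tag{4}$$

In particular, (1) holds.

**Proof.** Let $B_{\mathbb T}=\{c:\mathrm{PE}(\widehat y_c)>\widehat\epsilon_c\}$ be the set of classifiers whose guarantees fail, and let $F=\{\mathbb T:\bar\kappa\,\bar{\mathbb P}_C(B_{\mathbb T})>\varrho\}$.

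Apply Lemma 1 with $H=F$, $H_c=\{\mathbb T:c\in B_{\mathbb T}\}$ and $\mu=\bar\kappa\,\bar{\mathbb P}_C$. By (2),

$$\varrho\,\mathbb P_\Delta^N(F)\le\bar\kappa\beta.$$

Now fix $\mathbb T\notin F$, so that $\mathbb P_C(B_{\mathbb T})\le\varrho$ by (3). Wherever $\widehat y_*$ errs, so does every member of $S_*(x)\setminus B_{\mathbb T}$, a set of weight at least $A-\varrho$. Apply Lemma 1 with $H$ and $H_c$ the error sets of $\widehat y_*$ and $\widehat y_c$, and with $\mu$ the restriction of $\mathbb P_C$ to $C\setminus B_{\mathbb T}$:

$$(A-\varrho)\,\mathrm{PE}(\widehat y_*)\le\int_{C\setminus B_{\mathbb T}}\mathrm{PE}(\widehat y_c)\,\mathrm d\mathbb P_C(c)\le\mathbb E_C[\widehat\epsilon_c].$$

This is (4), and (1) follows because $\varrho\,\mathrm{PE}(\widehat y_*)\le\varrho$. $\square$

The rest of the section comments on the result and is not needed for its proof.

*Remark 1.* The event $F$ does not involve $\mathbb P_C$, so (4) holds simultaneously for all weights that obey (3). Moreover, the second count can be restricted to the points where the winning side weighs at least $a$. Outside the same event $F$, this gives for all $a>\varrho$

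$$\mathbb P_\Delta\{\widehat y_*(x)\ne y\ \wedge\ \mathbb P_C(S_*(x))\ge a\}\le\frac{\mathbb E_C[\widehat\epsilon_c]}{a-\varrho}.\qquad\star$$

*Remark 2.* Lemma 1 is itself a special case of (1), so any proof of (1) establishes at least this much. To see this, normalize $\mu$ and assume $0<t\le1$, the other cases being trivial. Take $X=\Omega$ with law $P$, $y\equiv1$ and $\mathbb P_C=\bar{\mathbb P}_C=\mu$. Let $\widehat y_c$ output $1$ outside $H$, $0$ on $H\cap H_c$, and *unknown* on $H\setminus H_c$. Then $A\ge t$ and $\mathrm{PE}(\widehat y_*)=P(H)$, and (2) holds with $\widehat\epsilon_c=P(H_c)$ and $\beta=0$. Letting $\varrho\downarrow0$ in (1) gives the lemma. $\star$

*Example 1.* (Numerical example). The simulations of Carè et al. [2020] have $\bar\kappa=2$, $\beta=10^{-4}$, $A\ge1/2$ and a mean threshold of about $14.22\%$. The table compares the two bounds at $A=1/2$, for this threshold and for a smaller one.

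| $\mathbb E_C[\widehat\epsilon_c]$ | $\varrho$ | Confidence | Bound from (1) | Bound from (4) |
|---|---|---|---|---|
| 14.22% | 0.01 | 98% | 30.44% | 29.03% |
| 14.22% | 0.1 | 99.8% | 48.44% | 35.55% |
| 1% | 0.1 | 99.8% | 22% | 2.5% |

To keep the bound proportional to the mean threshold, (1) needs $\varrho$ to shrink with that threshold, which costs confidence. With (4), a fixed $\varrho$ suffices.

*Example 2.* (The confidence is optimal). Fix $\bar\kappa\ge1$, $a\in[1/2,1]$ and $0<\bar\kappa\beta\le\varrho<r\le a$, and put $q=\bar\kappa\beta/r$. Take $X=C=[0,1)$, with $x$ uniform, $y\equiv1$ and $\bar{\mathbb P}_C$ uniform. Let $u$ be the feature of the first training point.

If $u\ge q$, let every classifier output $1$ with threshold $0$, and set $\mathbb P_C=\bar{\mathbb P}_C$. If $u<q$, define

$$s(c)=\bar\kappa\,\big((c-u/q)\bmod1\big),$$

and give $\mathbb P_C$ density $\bar\kappa$ on $\{s<1\}$, so that $s$ is uniform on $[0,1)$ under $\mathbb P_C$. In this case let

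$$\widehat y_c\equiv\mathbb 1\{s(c)\ge a\},\qquad\widehat\epsilon_c=\mathbb 1\{r\le s(c)<a\}.$$

Condition 2 holds by construction. The guarantee of a given $c$ fails exactly when $u<q$ and $s(c)<r$. This has probability $qr/\bar\kappa=\beta$, so Condition 1 holds too.

Whenever $u<q$, we have $A=a$, $\mathrm{PE}(\widehat y_*)=1$ and $\mathbb E_C[\widehat\epsilon_c]=a-r<a-\varrho$. The error bounds in (1) and (4) therefore both fail with probability $\bar\kappa\beta/r$, which tends to $\bar\kappa\beta/\varrho$ as $r\downarrow\varrho$.

## 4. CONCLUSIONS AND FUTURE STUDIES

The theorem of Carè et al. [2020] follows from a union bound with multiplicity, applied once to training sets and once to test points. Leaving the failed guarantees out of the second count removes the intermediate estimates of the original proof. It also gives the bound $\mathbb E_C[\widehat\epsilon_c]/(A-\varrho)$ whenever $A>\varrho$.

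By Example 2, a better confidence for these bounds requires information beyond Conditions 1 and 2. A natural next question is whether particular learning algorithms limit how many of their guarantees can fail together.

## REFERENCES

Blanchard, G. and Fleuret, F. (2006). Occam's hammer: a link between randomized learning and multiple testing FDR control. arXiv:math/0608713.

Carè, A., Campi, M.C., Ramponi, F.A., Garatti, S., and Cobbenhagen, A.T.J.R. (2020). A study on majority-voting classifiers with guarantees on the probability of error. *IFAC-PapersOnLine*, 53(2), 1013–1018.

Cobbenhagen, A.T.J.R., Carè, A., Campi, M.C., Ramponi, F.A., Antunes, D.J., and Heemels, W.P.M.H. (2021). Novel bounds on the probability of misclassification in majority voting: Leveraging the majority size. *IEEE Control Syst. Lett.*, 5(5), 1513–1518.

Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.

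Germain, P., Lacasse, A., Laviolette, F., Marchand, M., and Roy, J.F. (2015). Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *J. Mach. Learn. Res.*, 16, 787–860.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.*, 17(38), 1–15.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. In *Adv. Neural Inf. Process. Syst. 15*.

Larsen, K.G. (2023). Bagging is an optimal PAC learner. In *Proc. 36th Conference on Learning Theory*. arXiv:2212.02264.

McAllester, D.A. (1999). Some PAC-Bayesian theorems. *Mach. Learn.*, 37, 355–363.
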